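# When is a capacity payment necessary? Sharp thresholds in a Principal–Agent model of security of supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an electricity system can be made reliable by contracts that do not depend on idle capacity. We use a variant of the model of Alasseur, Farhat and Saguan, with Gaussian shocks, exponential utilities, quadratic investment costs, uncapped penalties, and $N$ identical producers whose hidden investments drive aggregate capacity. We compare scarcity pricing, arbitrary contracts on demand and delivered energy, and arbitrary contracts on demand and capacity. For each class we find an explicit index. The cost of driving the probability of shortage to zero is finite when the index is positive, and infinite when it is negative.

For a risk-neutral consumer, this cost is always finite under capacity contracts. Under energy contracts it is finite if and only if $\eta_A\kappa\sigma_C^2<2N-1$, where $\eta_A$ is the producers' risk aversion, $\kappa$ their cost coefficient and $\sigma_C$ the volatility of capacity. Below this threshold we give a lower bound on the saving due to a capacity payment, which is exact for deterministic demand. Finally, with one producer and random demand, paying for declared capacity achieves the same value as observing it.

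**Key words.** Capacity remuneration mechanism, energy-only market, moral hazard, censored observation, state constraints.

## 1 Introduction

A power system is secure only if it holds plants that are rarely used. Meters record the smaller of capacity and demand, and in a secure system the smaller one is demand. The better the system works, the less its meters say about those plants.

Payments for capacity are usually justified by price caps [15], by market power [9, 19], or by missing markets for risk [21]. The usual reply is that the energy market can be repaired instead. One can let prices rise in scarcity [12], and add forward contracts shaped on the load [24]. Such contracts outperform an option-like capacity mechanism in the simulations of Shu and Mays [22]. These studies compare particular instruments, and so leave open whether some other contract on energy would do better.

Alasseur, Farhat and Saguan [2] brought contract theory to this debate. They computed the optimal contract between a consumer and a producer whose investment is hidden. From simulations they concluded that a capacity remuneration mechanism (CRM) is necessary, and more so when uncertainty grows. Their benchmark, however, is one fixed spot price. Moreover, their introduction describes a consumer who sees only the energy produced, while their contract uses the whole path of capacity. Later models, such as [1, 4], also contract on the controlled state itself.

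In this work we optimize over *all* contracts on demand and delivered energy. The controlled state is then private information outside shortages, so the usual reduction of the principal's problem to a Markovian one does not apply. We study the price of reliability, that is, the least cost to the consumer as the allowed probability of shortage tends to zero. In the exponential–quadratic model of Section 2 we obtain three results.

1. For each of three classes of contracts, the sign of an explicit index decides whether this price is finite, provided the index is not zero (Theorem 2.3). On an open set of parameters it is finite for capacity contracts and infinite for energy contracts.
2. For a risk-neutral consumer we settle the critical case for energy contracts, and quantify the value of a capacity payment below the threshold (Theorem 2.6).
3. For one producer and random demand, capacity can be declared instead of observed, with no loss of value (Theorem 2.7).

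To our knowledge, no earlier result gives a necessary and sufficient condition for a capacity payment to be needed against all energy contracts.

Several ingredients are known. The representation of contracts comes from [14, 6], and from [8] for several agents. The team model is that of Holmström [13], with dynamic free riding as in [10]. The rescaling of costs under a risk-neutral principal is classical; see [14, 4]. Singular drifts and logarithmic transforms for state constraints appear in [18, 7]. Our thresholds are related to the breakdown of risk-sensitive control [23]. We pass from a pathwise estimate to Gaussian tails as in [11], and the use of large, rare fines goes back to [3, 20].

The main technical step is Lemma 5.3. It gives a non-anticipating investment rule that prevents every shortage, and whose cost has a sharp bound in each source of noise separately.

Section 2 presents the model and the results, and Section 3 interprets them. Section 4 concludes. The proofs are in the Appendix.

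## 2 The model

### 2.1 State variables and controls

Fix a horizon $T>0$. Under a probability $\mathbb P^0$, let $B=(B^C,B^D)$ be a standard Brownian motion, with completed filtration $(\mathcal F_t)$. The logarithms of capacity and demand satisfy
$$dX^C_t=\mu^Cdt+\sigma_C\,dB^C_t,\qquad dX^D_t=\mu^D(m^D-X^D_t)\,dt+\sigma_D\,dB^D_t .$$
We assume $\sigma_C>0$, $\sigma_D\ge0$, $\mu^D\ge0$, and deterministic initial values $X^C_0>X^D_0$. The margin and the event of shortage are
$$M=X^C-X^D,\qquad S=\{\min_{t\le T}M_t<0\}.$$

There are $N\ge1$ producers. Producer $i$ observes $B$, and hence aggregate capacity and demand. He chooses a predictable investment rate $a^i\in\mathcal U$, at cost
$$K^i_t=\frac\kappa2\int_0^t(a^i_s)^2ds,\qquad\kappa>0 .$$
The vector space $\mathcal U$, defined in Section 5.1, contains all bounded predictable processes. Write $\mathbf a=(a^1,\dots,a^N)$ and $a=\sum_ia^i$. Investment changes the law of the state to
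$$\mathbb P^a=\mathcal E\Big(\int\frac{a}{\sigma_C}\,dB^C\Big)_T\,\mathbb P^0 ,$$
where $\mathcal E$ is the stochastic exponential. Under $\mathbb P^a$ the process $W=W^a=(B^C-\int a/\sigma_C\,dt,\ B^D)$ is a Brownian motion, and $X^C$ has drift $\mu^C+a$.

**Remark 2.1.** For $\mu^C=-\sigma_C^2/2$ these are the dynamics of [2]. We allow several producers and remove the bounds on the investment rate. We also simplify the costs: we keep only the quadratic adjustment cost, with a coefficient that does not vary with the size of the fleet.

### 2.2 Three classes of payments

Producer $i$ receives a real random payment $\xi^i$ at time $T$. Write $\boldsymbol\xi=(\xi^1,\dots,\xi^N)$ and $\xi=\sum_i\xi^i$. The payments may differ between producers. We consider three nested classes.

- **Capacity contracts** (cap). Each $\xi^i$ is $\mathcal F_T$-measurable. This is the information used in [2].
- **Energy contracts** (en). Each $\xi^i$ is a measurable function of the paths of the demand shock $B^D$ and of delivered power $X^C\wedge X^D$.
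- **Scarcity contracts** (sc). These are the energy contracts that are constant on $S^c$. They combine a fixed fee with arbitrary prices or penalties triggered by shortage.

Any payment that varies with idle capacity counts as a capacity contract. This includes a price indexed on reserves, such as the spot price function of [2].

### 2.3 Producers' problem

Producers have exponential utility with risk aversion $\eta_A>0$. Producer $i$ minimizes
$$J^i=\mathbb E^a\big[e^{-\eta_A(\xi^i-K^i_T)}\big].$$
A pair $(\boldsymbol\xi,\mathbf a)$ is *feasible* if $\mathbf a$ is a Nash equilibrium and $J^i\le1$ for every $i$. The outside option is thus normalized to zero. Another value would shift all prices below by a constant.

Given $\mathbf a$, numbers $y^i$ and processes $Z^{i,D}$, define
$$Z^i=(\kappa\sigma_Ca^i,\ Z^{i,D}),\qquad Y^i_t=y^i+K^i_t+\int_0^tZ^i\cdot dW+\frac{\eta_A}2\int_0^t|Z^i|^2ds. \tag{2.1}$$

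**Proposition 2.2.** (i) *If $(\boldsymbol\xi,\mathbf a)$ is feasible, then $\xi^i=Y^i_T$ for some $y^i\ge0$ and some predictable $Z^{i,D}$ with square-integrable paths. Moreover, $e^{-\eta_A(Y^i-K^i)}$ is a $\mathbb P^a$-martingale.*

(ii) *Conversely, let $\mathbf a\in\mathcal U^N$, $y^i\in\mathbb R$ and $Z^{i,D}\in\mathcal U$. Then $\mathbf a$ is an equilibrium for the payments $Y^i_T$, and $J^i=e^{-\eta_Ay^i}$.*

The proof is in Section 5.2.

### 2.4 Consumer's problem

The consumer has risk aversion $\eta_P\ge0$. Her cost is the certainty equivalent
$$\pi(\xi)=\frac1{\eta_P}\log\mathbb E^a[e^{\eta_P\xi}],$$
read as $\mathbb E^a[\xi]$ when $\eta_P=0$. As in [2], she selects the producers' response when there are several. For $j\in\{\mathrm{sc},\mathrm{en},\mathrm{cap}\}$, let
$$\Pi_j(\varepsilon)=\inf\{\pi(\xi):(\boldsymbol\xi,\mathbf a)\text{ feasible of class }j,\ \mathbb P^a(S)<\varepsilon\},$$
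with $\inf\emptyset=\infty$. The *price of reliability* is the monotone limit $\Pi_j(0)=\lim_{\varepsilon\downarrow0}\Pi_j(\varepsilon)$.

### 2.5 The price of reliability

Set
$$\lambda=\frac{1+\eta_A\kappa\sigma_C^2}{N},\qquad\bar\eta=\frac{\eta_A\eta_P}{\eta_A+N\eta_P},\qquad\alpha=\kappa\eta_P\sigma_C^2,\qquad\beta=\kappa\bar\eta\sigma_D^2,$$
and define the indices
$$\rho_{\rm sc}=2-\lambda-\frac{\kappa\eta_A\sigma_D^2}{N},\qquad\rho_{\rm en}=2-\lambda-\beta,\qquad\rho_{\rm cap}=\rho_{\rm en}+\frac{(1-\lambda)^2}{\lambda+\alpha}. \tag{2.2}$$

**Theorem 2.3.** *Let $j\in\{\mathrm{sc},\mathrm{en},\mathrm{cap}\}$.*

(i) *If $\rho_j>0$, then $\Pi_j(0)<\infty$.*

(ii) *If $\rho_j<0$, there is $c>0$ such that $\Pi_j(\varepsilon)\ge c\log(1/\varepsilon)$ for all small $\varepsilon$.*

The proof is in Sections 5.3 to 5.5. When $\rho_{\rm en}<0<\rho_{\rm cap}$, reliability has a finite price with a capacity payment and an infinite price without one.

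**Remark 2.4.** (i) The three indices come from one function,
$$\rho(z_C,z_D)=2z_C-\lambda z_C^2-\alpha(1-z_C)^2-\kappa\sigma_D^2\Big[\frac{\eta_A}Nz_D^2+\eta_P(1-z_D)^2\Big]. \tag{2.3}$$
Here $z_C$ and $z_D$ are the shares of the two risks borne by the producers. We have
$$\rho_{\rm sc}=\rho(1,1),\qquad\rho_{\rm en}=\max_{z_D}\rho(1,z_D),\qquad\rho_{\rm cap}=\max_{z_C,z_D}\rho(z_C,z_D).$$
Thus a risk that the contract cannot see in normal times stays entirely with the producers, whatever is agreed for times of shortage.

(ii) The energy contract that proves part (i) of the theorem has the form
$$\xi^i=\min\{c_0+c_1R(B^D)^2,\ n\}-F\mathbf 1_S .$$
It consists of a fixed fee, a compensation for the ramps in demand, and a fine. The ramp index $R$ is defined in Section 5.5. Only $n$ and $F$ depend on $\varepsilon$, and $c_1=0$ for scarcity contracts.

The same thresholds govern a target on expected shortage hours, and a shortage penalty in the consumer's objective as in [2].

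**Corollary 2.5.** *Let $\Phi\ge0$ be a bounded random variable with $\{\Phi>0\}=S$, for example the time spent in shortage.*

(i) *Replacing the constraint $\mathbb P^a(S)<\varepsilon$ by $\mathbb E^a[\Phi]<\varepsilon$ does not change $\Pi_j(0)$.*

(ii) *As $k\to\infty$, the infimum of $\pi(\xi+k\Phi)$ over feasible pairs of class $j$ stays bounded if $\rho_j>0$, and tends to infinity if $\rho_j<0$.*

The proof is in Section 5.6.

### 2.6 The value of a capacity payment

Let
$$\mathcal K=\lim_{\varepsilon\downarrow0}\ \inf\Big\{\mathbb E^a\Big[\frac\kappa2\int_0^Ta^2dt\Big]:a\in\mathcal U,\ \mathbb P^a(S)<\varepsilon\Big\}.$$
This is the expected investment cost of reliability for a single producer who follows orders.

**Theorem 2.6.** *Assume $\eta_P=0$.*

(i) *We have $0<\mathcal K<\infty$ and $\Pi_{\rm cap}(0)=\lambda\mathcal K$.*

(ii) *$\Pi_{\rm en}(0)$ is finite if and only if $\lambda<2$, that is, $\eta_A\kappa\sigma_C^2<2N-1$. In that case*
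$$\Pi_{\rm en}(0)\ge\frac{\mathcal K}{2-\lambda},\qquad\text{equivalently}\qquad1-\frac{\Pi_{\rm cap}(0)}{\Pi_{\rm en}(0)}\ge(1-\lambda)^2 .$$

(iii) *If $\sigma_D=0$, then $\mathcal K=\kappa\sigma_C^2\log(1/\mathbb P^0(S^c))$. If also $\lambda<2$, then $\Pi_{\rm sc}(0)=\Pi_{\rm en}(0)=\mathcal K/(2-\lambda)$.*

The proof is in Section 5.7. For one producer and deterministic demand, put $\theta=\eta_A\kappa\sigma_C^2$. Reliability then costs $(1+\theta)\mathcal K$ with a capacity payment. Without one it costs $\mathcal K/(1-\theta)$ if $\theta<1$, and its price is infinite if $\theta\ge1$.

### 2.7 Declared capacity

The consumer may be unable to inspect idle plants. She can still ask about them.

Let $N=1$. A *declaration contract* consists of dates $0<t_1<\dots<t_n<T$, a finite set $G\subset\mathbb R$, and a bounded energy contract $\Xi(g)$ for each $g\in G^n$. The producer chooses $a\in\mathcal U$ and $\mathcal F_{t_k}$-measurable declarations $g_k\in G$. He receives $\Xi(g_1,\dots,g_n)$. Define $\Pi_{\rm dec}(\varepsilon)$ as in Section 2.4, with a best response over both investment and declarations.

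**Theorem 2.7.** *If $N=1$ and $\sigma_D>0$, then $\Pi_{\rm dec}(\varepsilon)=\Pi_{\rm cap}(\varepsilon)$ for every $\varepsilon\in(0,1)$ and every $\eta_P\ge0$.*

The proof is in Section 5.8. Spikes of demand serve as audits, since they make delivered power reveal capacity. The producer sees a spike develop and may invest to cover a lie, so the contract must deter this too. Each contract in the construction is bounded, but the fines grow as the value is approached.

## 3 Numerical values and interpretations

### 3.1 Which uncertainty calls for which instrument

By (2.3), each index is non-increasing in both volatilities. This supports the conclusion of [2] that uncertainty makes reliability harder to obtain without a CRM.

The two volatilities play different roles, however. Take $N=1$ and $\eta_P=0$. Scarcity contracts fail once $\eta_A\kappa(\sigma_C^2+\sigma_D^2)>1$. Energy contracts fail exactly when $\eta_A\kappa\sigma_C^2\ge1$, and capacity contracts never fail. For finiteness of the price, uncertain demand therefore calls for indexation on demand. Unverifiable shocks to supply are what call for a capacity payment.

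### 3.2 The French parameters

The calibration in [2] is $\sigma_C=0.1$ and $\sigma_D=0.86$ per square root of a year, with $\eta_A=0.852\times10^{-4}$ and $\eta_P=0.8094\times10^{-5}$ per M€. The table gives, for $N=1$, the value of $\kappa$ at which each index vanishes, in units of $10^3$ M€·year. The price of reliability is finite below that value and infinite above it.

| Case | Scarcity | Energy | Capacity |
|---|---|---|---|
| Reference | 15.7 | 158 | 161 |
| $\sigma_C=0.15$ | 15.4 | 135 | 143 |
| $\sigma_D=0.43$ | 60.2 | 451 | 508 |
| $\eta_P=0$ | 15.7 | 1174 | $\infty$ |

In the reference case demand is much noisier than capacity, and indexation on demand accounts for most of the gain. The range where only a capacity payment works widens with the relative size of supply shocks. It is unbounded for a risk-neutral consumer.

### 3.3 Several producers

Split a monopolist with parameters $(\eta_0,\kappa_0)$ into $N$ equal firms, keeping total risk tolerance and the aggregate cost function fixed. Then $\eta_A=N\eta_0$ and $\kappa=N\kappa_0$. For a risk-neutral consumer, energy contracts have a finite price if and only if
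$$\eta_0\kappa_0\sigma_C^2<\frac{2N-1}{N^2}.$$
This fails for large $N$, however small $\sigma_C$ is. When only aggregate capacity is observed, the need for a CRM does not disappear with the monopoly. Each producer knows that his rivals will partly make up for his own underinvestment.

## 4 Conclusion

In this model the necessity of a CRM is a threshold phenomenon. Below the threshold, a fine and a transfer indexed on demand buy reliability at a finite price. Above it, no energy contract does, while capacity contracts continue to work up to a threshold of their own. With one producer and random demand, declared capacity is enough.

Some questions remain open. We have settled the case $\rho_j=0$ only for energy contracts with $\eta_P=0$, and we have only a lower bound on the rate of divergence. The thresholds rely on quadratic costs, exponential utilities and uncapped fines. The conclusion of Section 3.3 relies on aggregate observation, and individual metering could change it.

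## 5 Appendix

### 5.1 Mathematical framework

The space $\mathcal U$ consists of the predictable processes $a$ for which $\mathbb E^0[\int_\tau^Ta^2dt\mid\mathcal F_\tau]$ is bounded uniformly over stopping times $\tau$. We use the following standard facts.

**(F1)** For $a\in\mathcal U$, $\mathbb P^a$ is a probability equivalent to $\mathbb P^0$. For $Z\in\mathcal U^2$, the integral $\int Z\cdot dW^a$ is a BMO martingale under $\mathbb P^a$, and its stochastic exponential is a martingale [16, Theorems 2.3 and 3.6]. Also, $W^a$ has the predictable representation property under $\mathbb P^a$.

**(F2)** Relative entropy satisfies $H(\mathbb P^a|\mathbb P^{a'})=\mathbb E^a\int_0^T(a-a')^2dt/(2\sigma_C^2)$. For every event $A$,
$$\mathbb P^a(A)\log(1/\mathbb P^0(A))\le H(\mathbb P^a|\mathbb P^0)+\log2 .$$

**(F3)** Let $\chi$ be a bounded random variable and $g$ a quadratic form. The equation $dY=Z\cdot dB-g(Z)dt$, $Y_T=\chi$, has a solution with $Y$ bounded [17, Theorem 2.3]. Itô's formula for $e^{cY}$ with $c$ large shows that $Z\in\mathcal U^2$.

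**(F4)** Let $U$ be the set of paths $h$ with $h_0=0$ and $\|\dot h\|\le1$. If a compact set $A$ has Wiener measure at least $1/2$, then $A+rU$ has Wiener measure at least $1-e^{-r^2/2}$ for $r\ge0$ [5].

Here and below, $\|\cdot\|$ is the $L^2$ norm in time. The constant $C$ may change from line to line.

### 5.2 Solving the producers' problem

**Proof of Proposition 2.2.** Suppose that $\xi^i=Y^i_T$, with $Y^i$ given by the second formula in (2.1) for an arbitrary $Z^i=(Z^{i,C},Z^{i,D})$. Put $d=Z^{i,C}/\sigma_C-\kappa a^i$. If producer $i$ plays $a^i+b$, his realized disutility is
$$e^{-\eta_Ay^i}\,\mathcal E\Big(-\eta_A\int Z^i\cdot dW^{a+b}\Big)_T\exp\Big(\eta_A\int_0^T\big(\tfrac\kappa2b^2-d\,b\big)dt\Big). \tag{5.1}$$
In case (ii) we have $d=0$, and the stochastic exponential has mean one by (F1). Hence $b=0$ is optimal, with value $e^{-\eta_Ay^i}$.

For (i), write the positive martingale $\mathbb E^a[e^{-\eta_A(\xi^i-K^i_T)}\mid\mathcal F_t]$ as $e^{-\eta_Ay^i}\mathcal E(-\eta_A\int Z^i\cdot dW)_t$. Then $\xi^i=Y^i_T$, and participation gives $y^i\ge0$. Take $b=\kappa^{-1}d\,\mathbf 1_{\{|d|\le n\}}$ in (5.1). The stochastic exponential has mean at most one, and the last factor is $\exp(-\frac{\eta_A\kappa}2\|b\|^2)$. This deviation is profitable unless $b=0$. Since $n$ is arbitrary, $d=0$. ∎

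Every feasible pair satisfies, for each stopping time $\tau$,
$$\mathbb E^a[e^{-\eta_A\xi/N}]\le1,\qquad Y^i_\tau\le\mathbb E^a[\xi^i\mid\mathcal F_\tau],\qquad\mathbb E^a[\xi]\ge\lambda\,\mathbb E^a\Big[\frac\kappa2\|a\|^2\Big]. \tag{5.2}$$
Indeed, $K^i$ is increasing, so $\mathbb E^a[e^{-\eta_A\xi^i}\mid\mathcal F_\tau]\le e^{-\eta_AY^i_\tau}$. The first two bounds follow by Hölder's and Jensen's inequalities. For the third, take expectations in (2.1) along a localizing sequence, and use the second bound and $\sum_i(a^i)^2\ge a^2/N$.

The next lemma reduces a symmetric game to a control problem.

**Lemma 5.1.** *Offer the same bounded payment $\chi$ to every producer. There is an equilibrium in which each $J^i$ equals the optimal disutility $\tilde J(\chi)$ of a single producer with cost coefficient $\tilde\kappa=\kappa/(2N-1)$.*

*Proof.* By (F3), solve
$$dY=Z\cdot dB-\Big[\frac{(2N-1)(Z^C)^2}{2\kappa\sigma_C^2}-\frac{\eta_A}2|Z|^2\Big]dt,\qquad Y_T=\chi. \tag{5.3}$$
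Set $a^i=Z^C/(\kappa\sigma_C)$ for all $i$. Then $Z\cdot dB=Z\cdot dW+N(Z^C)^2/(\kappa\sigma_C^2)\,dt$, so $Y$ has the form (2.1). Proposition 2.2(ii) gives an equilibrium with $J^i=e^{-\eta_AY_0}$. Equation (5.3) is unchanged when $(N,\kappa)$ is replaced by $(1,\tilde\kappa)$. Hence also $\tilde J(\chi)=e^{-\eta_AY_0}$. ∎

### 5.3 Proof of Theorem 2.3(ii)

We test a contract against a stress scenario, that is, a change in the drift of the shocks.

**Lemma 5.2.** *Let $(\boldsymbol\xi,\mathbf a)$ be feasible. Let $v=(v^C,v^D)$ be predictable with $\|v\|^2\le V$ for a constant $V$, and let $\mathbb Q=\mathcal E(\int v\cdot dW)_T\,\mathbb P^a$. Then $\mathbb Q(S)\le e^{V/2}\,\mathbb P^a(S)^{1/2}$.*

*For $0<\gamma<\eta_A$, put $\lambda_\gamma=\lambda-\gamma\kappa\sigma_C^2/N$. There is a random variable $D$ with $\mathbb E^{\mathbb Q}[e^{-\gamma D/N}]\le1$ and*
$$\xi\ge\int_0^T\Big[\frac{\kappa\lambda_\gamma}2a^2+\kappa\sigma_Cv^Ca-\frac{N(v^D)^2}{2(\eta_A-\gamma)}\Big]dt+D. \tag{5.4}$$

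*Proof.* The density of $\mathbb Q$ has second moment at most $e^V$ under $\mathbb P^a$, which gives the first claim.

Let $\tilde W=W-\int v\,dt$, a $\mathbb Q$-Brownian motion, and let $D^i=\int_0^TZ^i\cdot d\tilde W+\frac\gamma2\|Z^i\|^2$. Then $\mathbb E^{\mathbb Q}[e^{-\gamma D^i}]\le1$. By Hölder's inequality, $D=\sum_iD^i$ has the stated property. Proposition 2.2 gives
$$\xi^i\ge\int_0^T\Big[\frac\kappa2(a^i)^2+\frac{\eta_A-\gamma}2|Z^i|^2+Z^i\cdot v\Big]dt+D^i .$$
Insert $Z^{i,C}=\kappa\sigma_Ca^i$, minimize the integrand over $Z^{i,D}$, sum over $i$, and use $\sum_i(a^i)^2\ge a^2/N$. ∎

Now assume $\rho_j<0$.

**Step 1: the direction of the stress.** For $u=(u_C,u_D)$ with $\sigma_Cu_C+\sigma_Du_D=1$, put
$$\Gamma=\frac{\kappa\lambda}2-\kappa\sigma_Cu_C-\frac{Nu_D^2}{2\eta_A},\qquad I_{\rm sc}=0,\quad I_{\rm en}=u_D^2,\quad I_{\rm cap}=|u|^2 .$$
Choose $u_D$ as follows. The last column is obtained by substitution, with the convention $0/0=0$.

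| $j$ | $u_D$ | $\Gamma-I_j/(2\eta_P)$ |
|---|---|---|
| sc | $\kappa\eta_A\sigma_D/N$ | $-\frac\kappa2\rho_{\rm sc}$ |
| en | $\kappa\bar\eta\sigma_D$ | $-\frac\kappa2\rho_{\rm en}$ |
| cap | $\kappa\bar\eta\sigma_D\frac{1+\alpha}{\alpha+\beta}$ | $-\frac\kappa2\frac{\lambda+\alpha}{\alpha+\beta}\rho_{\rm cap}$ |

The last row uses the identity $\rho_{\rm cap}=\frac{(1+\alpha)^2}{\lambda+\alpha}-\alpha-\beta$. In that row $\eta_P>0$, since $\rho_{\rm cap}=1/\lambda$ when $\eta_P=0$.

In all three cases $\Gamma>I_j/(2\eta_P)\ge0$, and therefore $\lambda>\sigma_Cu_C$. For $t_0\in(0,T]$ define
$$\omega=\sigma_Cu_C+\frac{\sigma_Du_D}{t_0}\int_0^{t_0}e^{-\mu^Dt}dt,\qquad\Gamma'=\kappa(\lambda_\gamma-\sigma_Cu_C)\,\omega-\frac{\kappa\lambda_\gamma}2-\frac{Nu_D^2}{2(\eta_A-\gamma)} .$$
As $\gamma,t_0\to0$, we have $\omega\to1$ and $\Gamma'\to\Gamma$. Fix $\gamma$ and $t_0$ such that $\lambda_\gamma>\sigma_Cu_C$ and $\Gamma'>I_j/(2\eta_P)$.

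**Step 2: the payment is large under the stress.** Take a feasible pair of class $j$ with $\mathbb P^a(S)<\varepsilon$. The constants below depend on neither the pair nor $\varepsilon$. Define $\ell>0$ by $\ell^2|u|^2t_0=\frac12\log(1/\varepsilon)$. Apply Lemma 5.2 with $v=\ell(-u_C,u_D)\mathbf 1_{[0,t_0]}$. It gives $\mathbb Q(S)\le\varepsilon^{1/4}$.

The state equations give
$$M_{t_0}=\int_0^{t_0}a\,dt-\ell t_0\omega+G,$$
where $G$ has under $\mathbb Q$ the law of $M_{t_0}$ under $\mathbb P^0$. On $S^c$ we therefore have $\int_0^{t_0}a\,dt\ge\ell t_0\omega-G$. Use $a^2/2\ge\ell a-\ell^2/2$ on $[0,t_0]$ in (5.4). We obtain
$$\xi\ge\ell^2t_0\Gamma'-C\ell|G|+D\qquad\text{on }S^c .$$
The law of $G$ is fixed, and $D$ has a uniform exponential lower tail. Hence, for a large enough $C$ and all small $\varepsilon$,
$$\mathbb Q(S^c\cap\{\xi\ge x\})\ge\tfrac12,\qquad x=\ell^2t_0\Gamma'-C\ell .$$

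**Step 3: the contract sees only part of the stress.** Let $\mathcal G_{\rm sc}$ be the trivial $\sigma$-field, $\mathcal G_{\rm en}=\sigma(B^D)$ and $\mathcal G_{\rm cap}=\mathcal F_T$. On $S^c$ delivered power equals demand. So $\xi$ agrees on $S^c$ with a $\mathcal G_j$-measurable variable $\xi_0$, and $\mathbb Q(\xi_0\ge x)\ge1/2$.

On $\mathcal G_j$ the density $d\mathbb Q/d\mathbb P^a$ is $\exp(s\mathcal N+s^2/2)$, where $s=\ell\sqrt{t_0I_j}$ and $\mathcal N$ is standard normal under $\mathbb Q$. Since $\mathbb Q(\mathcal N>1)<1/4$,
$$\mathbb P^a(\xi_0\ge x)\ge\tfrac14e^{-s-s^2/2}.$$
Because $s^2\le\frac12\log(1/\varepsilon)$, the right side exceeds $2\varepsilon$ for small $\varepsilon$. It follows that $\mathbb P^a(\xi\ge x)\ge\frac18e^{-s-s^2/2}$.

If $\eta_P>0$, this gives
$$\pi(\xi)\ge\ell^2t_0\Big(\Gamma'-\frac{I_j}{2\eta_P}\Big)-C\ell .$$
If $\eta_P=0$, then $s=0$, and (5.2) gives $\mathbb E^a[\xi^-]\le N/\eta_A$. Hence $\pi(\xi)\ge x/8-N/\eta_A$. In both cases $\pi(\xi)\ge c\log(1/\varepsilon)$. ∎

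### 5.4 Proof of Theorem 2.3(i): capacity contracts

Let $\rho=\rho_{\rm cap}>0$, and let $(z_C,z_D)$ maximize (2.3). Put $b=(\beta+\rho/2)/\kappa$, $\Lambda=\mu^D/b$ and $y=X^D-m^D$. Define
$$\Psi=M^{-6}+\frac\Lambda2y^2,\qquad p=6M^{-7},\qquad w=p+\Lambda y .$$
For $n>\Psi_0$, let $\tau=\inf\{t:\Psi_t\ge n\}\wedge T$. Up to time $\tau$ take
$$a^i=\frac{z_Cp}{N\kappa},\qquad Z^{i,D}=-\frac{\sigma_Dz_Dw}N,$$
and take both to be zero afterwards. These processes are bounded. With $y^i=0$, Proposition 2.2(ii) gives a feasible pair whose total payment is $Y_\tau$, where $Y=\sum_iY^i$.

Before $\tau$, the diffusion coefficient of $Y+\Psi$ is $(-\sigma_C(1-z_C)p,\ \sigma_D(1-z_D)w)$. By Itô's formula, the drift of $Y+\Psi$ plus $\eta_P/2$ times the squared norm of this coefficient equals
$$-\frac{\rho+\beta}{2\kappa}p^2+\frac\beta{2\kappa}w^2-\mu^Dyw-\mu^Cp+21(\sigma_C^2+\sigma_D^2)M^{-8}+\frac\Lambda2\sigma_D^2. \tag{5.5}$$
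We have
$$\frac\beta{2\kappa}w^2-\mu^Dyw\le\frac b2(w^2-2\Lambda yw)\le\frac b2p^2 .$$
So the first three terms of (5.5) sum to at most $-\rho p^2/(4\kappa)$. Since $p^2=36M^{-14}$, the whole expression is bounded above by a constant $C$ independent of $n$.

It follows that $Y+\Psi-Ct$ and $\exp(\eta_P(Y+\Psi-Ct))$, stopped at $\tau$, are supermartingales. As $\Psi\ge0$, we get $\pi(Y_\tau)\le\Psi_0+CT$. Moreover $\mathbb E^a[Y_\tau]\ge0$, and $\Psi_\tau=n$ on $S$. Hence $\mathbb P^a(S)\le(\Psi_0+CT)/n$. Let $n\to\infty$. ∎

### 5.5 Proof of Theorem 2.3(i): energy and scarcity contracts

The contract of Section 5.4 insures demand risk at a rate that depends on the margin. An energy contract cannot do this. It must compensate for demand after the fact, which requires a bound on investment costs for each path of demand.

Let $A$ be the compact set of paths that start at zero and have $1/3$-Hölder constant at most $L_0$. Choose $L_0$ so that $A$ has Wiener measure at least $1/2$. Define the *ramp index* of a path $f$ by
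$$R(f)=\inf\{r\ge0:f\in A+rU\}.$$
The sets $A+rU$ are compact, so $R$ is measurable and the infimum is attained when finite. For a two-dimensional Brownian motion $W$, the variables $R_C=R(W^C)$ and $R_D=R(W^D)$ are independent. By (F4),
$$\mathbb E[e^{\vartheta R_C^2/2}]=\mathbb E[e^{\vartheta R_D^2/2}]<\infty\qquad\text{for every }\vartheta<1. \tag{5.6}$$

For a path $h$, let $\mathcal Oh$ be the solution $k$ of $k_t=h_t-\mu^D\int_0^tk_s\,ds$. The margin can be written
$$M=M_0+f+\int a\,dt,\qquad f=f^0+\sigma_CW^C-\sigma_D\mathcal OW^D,$$
where $f^0$ is smooth, deterministic and vanishes at zero.

**Lemma 5.3.** *Almost surely, the equation*
$$m_t=M_0+f_t+\int_0^tp_s\,ds,\qquad p=6m^{-7},$$
*has a unique positive solution on $[0,T]$. For every $\chi>1$ there is a deterministic $C$ such that*
$$\|p\|\le C+\chi\,(\sigma_CR_C+\sigma_DR_D).$$

*Proof.* The map $\mathcal O$ is bounded for the $1/3$-Hölder norm. If $k=\mathcal Oh$ with $h_0=0$ and $\dot h\in L^2$, then
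$$\|\dot h\|^2=\|\dot k\|^2+\mu^Dk_T^2+(\mu^D)^2\|k\|^2\ge\|\dot k\|^2 .$$
By the definition of $R$ we can therefore write $f=w+h$, with $w_0=h_0=0$. Here $w$ has $1/3$-Hölder constant at most a deterministic $L>0$, and $\|\dot h\|\le\sigma_CR_C+\sigma_DR_D$. The rest of the proof is pathwise.

The equation has a unique solution until $m$ reaches zero. Work on an interval $[0,T']$ on which $m>0$, and let $m_*$ be the minimum of $m$ there. Fix $\delta\in(0,1/2)$. Constants below depend only on $\delta,L,T,M_0$.

We smooth $w$ on a scale adapted to $m_*$. Extend $w$ by zero to negative times, put $s=(\delta m_*/L)^3$, and let $\bar w_t=s^{-1}\int_{t-s}^tw_r\,dr$. Then
$$|w-\bar w|\le\delta m_*,\qquad|\dot{\bar w}|\le Ls^{-2/3}=L^3\delta^{-2}m_*^{-2}.$$
The function $y=m-w+\bar w$ is absolutely continuous, starts at $M_0$, and lies between $(1-\delta)m$ and $(1+\delta)m$. Its derivative is $p+g$, where $g=\dot h+\dot{\bar w}$. Put $c=(1+\delta)^{-7}$ and $\Lambda=\big(\frac{1+\delta}{1-\delta}\big)^7$. Then
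$$\frac d{dt}y^{-6}=-6y^{-7}(p+g)\le-cp^2+c\Lambda p|g|\le\frac c2(\Lambda^2g^2-p^2).$$
Integrating gives two estimates:
$$\|p\|\le C+\Lambda\|g\|,\qquad m_*^{-6}\le C(1+\|g\|^2). \tag{5.7}$$
The second one shows that the smoothed noise is of lower order:
$$\|g\|\le\|\dot h\|+Cm_*^{-2}\le\|\dot h\|+C(1+\|g\|^{2/3})\le\|\dot h\|+C+\delta\|g\| .$$
Thus $\|g\|\le C+\|\dot h\|/(1-\delta)$. By (5.7), $m_*$ has a positive lower bound independent of $T'$, so $m$ never reaches zero. Also $\|p\|\le C+\Lambda(1-\delta)^{-1}\|\dot h\|$. Take $\delta$ small. ∎

**Construction of the contract.** For $c\ge0$, put
$$\vartheta_0=\tilde\kappa\eta_A\Big(\sigma_C^2+\frac{\sigma_D^2}{1+\eta_Ac}\Big).$$
Take $c=0$ if $j=\mathrm{sc}$, and $c=1/(N\eta_P)$ if $j=\mathrm{en}$ and $\eta_P>0$. In both cases $\rho_j>0$ is equivalent to $\vartheta_0<1$. If $j=\mathrm{en}$ and $\eta_P=0$, then $\rho_j>0$ allows us to choose $c$ so large that $\vartheta_0<1$.

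Fix $\vartheta\in(\vartheta_0,1)$ and let $\tilde K=\frac{\tilde\kappa}2\|p\|^2$. Lemma 5.3 and the Cauchy–Schwarz inequality give
$$\eta_A\tilde K\le C+\frac\vartheta2\big(R_C^2+(1+\eta_Ac)R_D^2\big).$$
Set $\chi_0=c_0+\frac{\vartheta c}2R(B^D)^2$. Its law is the same under every $\mathbb P^a$. By (5.6), $\pi(N\chi_0)<\infty$, and we can fix $c_0\ge0$ such that
$$\mathbb E[e^{\eta_A(\tilde K-\chi_0)}]\le\tfrac12. \tag{5.8}$$

For $F>0$ and $n\ge1$, consider the bounded payment $\chi=\chi_0\wedge n-F\mathbf 1_S$, which is of class $j$. The single producer of Lemma 5.1 may invest $6M^{-7}$ until $M$ falls to $1/k$, and nothing afterwards. This control is bounded. Its cost $\tilde K_k$ is bounded and at most $\tilde K$. Under it $M=m$ until that time, so $S\subset\{\min m\le1/k\}$. Hence
$$\tilde J(\chi)\le\mathbb E\Big[e^{\eta_A(\tilde K_k-\chi_0\wedge n)}\big(1+e^{\eta_AF}\mathbf 1_{\{\min m\le1/k\}}\big)\Big].$$
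Let $n\to\infty$ and then $k\to\infty$. By dominated convergence and (5.8), the upper limit is at most $1/2$. So for each $F$ there is $n$ with $\tilde J(\chi)\le1$.

Lemma 5.1 now gives a feasible pair with $\xi^i=\chi$. Its cost is at most $\pi(N\chi_0)$, whatever $F$ is. Participation gives $e^{\eta_AF}\mathbb E^a[e^{-\eta_A\chi_0}\mathbf 1_S]\le1$, and therefore
$$\mathbb P^a(S)\le\mathbb P^0(\chi_0>F/2)+e^{-\eta_AF/2}. \tag{5.9}$$
This tends to zero as $F\to\infty$. ∎

### 5.6 Proof of Corollary 2.5

Take a sequence of feasible pairs with $\pi(\xi)$ bounded. By (5.2), $H(\mathbb P^a|\mathbb P^0)$ is bounded. For $r>0$,
$$\mathbb P^a(S)\le r^{-1}\mathbb E^a[\Phi]+\mathbb P^a(0<\Phi\le r).$$
By (F2), the last term tends to zero with $r$, uniformly along the sequence. So $\mathbb E^a[\Phi]\to0$ implies $\mathbb P^a(S)\to0$. The converse holds because $\Phi$ is bounded. This proves (i).

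Since $\mathbb E^a[\xi]\ge0$, we have $\pi(\xi+k\Phi)\ge\max\{\pi(\xi),\,k\,\mathbb E^a[\Phi]\}$. The infimum in (ii) increases with $k$. If it stays bounded, then (i) gives $\Pi_j(0)<\infty$, which excludes $\rho_j<0$.

If $\rho_j>0$, it remains positive for some risk aversion $\eta'>\eta_P$. Use the contracts of Theorem 2.3(i) for $\eta'$. Write $\pi_\eta$ for the certainty equivalent with risk aversion $\eta$, and put $\eta''=\eta_P\eta'/(\eta'-\eta_P)$. Hölder's inequality, or Jensen's if $\eta_P=0$, gives
$$\pi(\xi+k\Phi)\le\pi_{\eta'}(\xi)+\pi_{\eta''}(k\Phi).$$
The first term is bounded independently of $k$. For fixed $k$, the second vanishes as $\mathbb P^a(S)\to0$. ∎

### 5.7 Proof of Theorem 2.6

**(i)** The last bound in (5.2) is an equality for $a^i=a/N$, $Z^{i,D}=0$ and $y^i=0$. Hence $\Pi_{\rm cap}(0)=\lambda\mathcal K$. This is finite because $\rho_{\rm cap}=1/\lambda>0$.

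Let $q=\mathbb P^0(S^c)\in(0,1)$. Relative entropy decreases under restriction to the partition $\{S,S^c\}$. So (F2) gives
$$\mathcal K\ge\kappa\sigma_C^2\log(1/q)>0. \tag{5.10}$$

**(ii)** If $\lambda<2$, the price is finite by Theorem 2.3. Conversely, suppose that $\Pi=\Pi_{\rm en}(0)$ is finite. Fix $\phi<\min\{1,\lambda/2\}$, and $\gamma$ so small that $b=\lambda_\gamma-2\phi>0$. Fix $n\ge1$.

Take a feasible energy pair with $\mathbb P^a(S)<\varepsilon$ and $\mathbb E^a[\xi]\le\Pi+\varepsilon$. Put
$$A_t=\frac\kappa2\int_0^ta^2ds,\qquad\tau=\inf\{t:A_t\ge n\}\wedge T .$$
Apply Lemma 5.2 with $v=(-\phi a/\sigma_C,0)\mathbf 1_{[0,\tau]}$. This scenario cancels a fraction $\phi$ of the investment. We obtain
$$\mathbb Q(S)\le C_n\sqrt\varepsilon,\qquad\xi\ge bA_\tau+D .$$

For $h>0$, let $\psi(x)=(x\vee(-h))\wedge(bn+h)$. Then $\psi(\xi)\ge bA_\tau+D\wedge h$. Jensen's inequality gives $\mathbb E^{\mathbb Q}[D\wedge h]\ge-\frac N\gamma e^{-\gamma h/N}$.

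On $S^c$ the payment is a function of $B^D$, which has the same law under $\mathbb Q$ and $\mathbb P^a$. Therefore
$$\mathbb E^{\mathbb Q}[\psi(\xi)]\le\mathbb E^a[\psi(\xi)]+(bn+2h)(\varepsilon+C_n\sqrt\varepsilon).$$
By (5.2), $\mathbb E^a[\psi(\xi)]\le\mathbb E^a[\xi]+\frac N{\eta_A}e^{-\eta_Ah/N}$. Choosing $h$ large and then $\varepsilon$ small, we get
$$b\,\mathbb E^{\mathbb Q}[A_\tau]\le\Pi+1/n,\qquad\mathbb Q(S)\le1/n .$$

The control $a'=(1-\phi)a\mathbf 1_{[0,\tau]}$ satisfies $\mathbb P^{a'}=\mathbb Q$ on $\mathcal F_\tau$. Hence
$$\mathbb P^{a'}(S)\le\mathbb Q(S)+\mathbb Q(\tau<T)\le\frac1n+\frac{\Pi+1}{bn},\qquad\mathbb E^{a'}\Big[\frac\kappa2\|a'\|^2\Big]\le\frac{(1-\phi)^2(\Pi+1/n)}b .$$
Let $n\to\infty$ and then $\gamma\to0$. We find
$$\Pi\ge\frac{\lambda-2\phi}{(1-\phi)^2}\,\mathcal K .$$
If $\lambda\ge2$, the right side tends to infinity as $\phi\uparrow1$, a contradiction. If $\lambda<2$, take $\phi=\lambda-1$.

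**(iii)** Let $\sigma_D=0$ and $\lambda<2$. Put $\gamma_0=N(2-\lambda)/(\kappa\sigma_C^2)$ and $\chi_0=\gamma_0^{-1}\log(1/q)$. Offer $\chi=\chi_0-F\mathbf 1_S$ to every producer.

This payment depends only on $B^C$, so (5.3) has a solution with $Z^D=0$. The equation then reads $dY=Z^CdB^C-\frac{\gamma_0}2(Z^C)^2dt$. Hence $e^{\gamma_0Y_0}=\mathbb E^0[e^{\gamma_0\chi}]\ge1$, and the equilibrium of Lemma 5.1 is feasible. Letting $F\to\infty$ in (5.9) gives $\Pi_{\rm sc}(0)\le N\chi_0$. With (ii) and (5.10),
$$N\chi_0\le\frac{\mathcal K}{2-\lambda}\le\Pi_{\rm en}(0)\le\Pi_{\rm sc}(0)\le N\chi_0 .$$
All these quantities are therefore equal. Since $\mathcal K$ does not depend on $\eta_A$, its formula holds for every $\lambda$. ∎

### 5.8 Proof of Theorem 2.7

If $(a,g)$ is a best response to a declaration contract, then $\Xi(g)$ is a capacity contract to which $a$ is a best response. Hence $\Pi_{\rm dec}(\varepsilon)\ge\Pi_{\rm cap}(\varepsilon)$. We prove the opposite inequality.

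**Step 1: best responses exist.** For each $g\in G^n$, solve (5.3) on $[t_n,T]$ with terminal value $\Xi(g)$. Maximize the value at $t_n$ over $g_n$, and continue backwards to a number $Y_0$. Along any declaration rule the solutions paste into a process with non-positive jumps and with $Z\in\mathcal U^2$. The jumps vanish for a maximizing rule. By Proposition 2.2(ii), every strategy has disutility at least $e^{-\eta_AY_0}$. A maximizing rule, together with $a=Z^C/(\kappa\sigma_C)$, attains this value.

**Step 2: simplifying the target.** Take a feasible capacity pair with finite cost and shortage probability below $\varepsilon$. Subtract $Y_0\ge0$ from the payment, and stop (2.1) when $|Y|+\int|Z|^2dt$ reaches a large level. By (5.2) and Jensen's inequality, this does not raise the cost. For a large enough level the shortage probability stays below $\varepsilon$. We obtain a feasible pair $(\xi^*,a^*)$ with disutility one, for which $|\xi^*|$, $K^*_T$ and $\|Z^*\|^2$ are bounded by a constant $m$.

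Fix $r\in(0,1)$. Choose dates $t_1,\dots,t_n$, a function $f$ and a level $R$ such that, with $\bar X=(X^C\wedge R)\vee(-R)$,
$$\mathbb P^0\big(|f(\bar X_{t_1},\dots,\bar X_{t_n};B^D)-\xi^*|>r\big)\le r,\qquad\mathbb P^0\big(\max_t|X^D_t|>R\big)\le r. \tag{5.11}$$
By density of Lipschitz cylinder functions, we can take $f$ bounded by $m$ and uniformly Lipschitz in its first $n$ arguments. Choose $h>0$ so that $f$ changes by at most $r$ when each of these arguments moves by at most $4h$. Let $G$ be a finite $h$-net of $[-R,R]$. We omit $B^D$ from the notation for $f$.

**Step 3: the fines.** Let $s>0$ be so small that the windows $[t_k,t_k+s]$ are disjoint and lie in $[0,T]$. Define a spike and a failed audit by
$$A_k=\{|X^D_{t_k}|\le R,\ X^D_{t_k+s}\ge R+1\},\qquad F_k=\{|\bar X_{t_k+s}-g_k|>2h\}.$$
On $A_k$, delivered power reveals $\bar X_{t_k+s}$. The probability $q_k=\mathbb P^a(A_k\mid\mathcal F_{t_k})$ is a function of $X^D_{t_k}$ that does not depend on $a$. Since $\sigma_D>0$, it is bounded away from zero on $\{|X^D_{t_k}|\le R\}$. Therefore
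$$\Xi(g)=f(g)-\frac1{\eta_A}\sum_{k=1}^n\log L_k,\qquad L_k=1+\frac{\mathbf 1_{A_k}}{q_k}\Big(\frac rn+\frac nr\mathbf 1_{F_k}\Big),$$
is a declaration contract, where $L_k=1$ outside $A_k$. The producer's disutility is
$$J=\mathbb E^a\Big[e^{\eta_A(K_T-f(g))}\prod_kL_k\Big].$$

Let $Q_k=\{|\mu^Cs+\sigma_C(W^C_{t_k+s}-W^C_{t_k})|\le h\}$. Under $\mathbb P^a$, this event is independent of $\mathcal F_{t_k}\vee\sigma(A_k)$. Let $a^s$ be $a^*$ set to zero in the windows. Take $s$ so small that
$$\mathbb P^a(Q_k^c)\le\frac{r^2}{2n^2},\qquad\frac rn\,e^{\eta_A\kappa h^2/(2s)}\ge\frac nr,\qquad H(\mathbb P^{a^*}|\mathbb P^{a^s})\le r .$$
From now on, limits are taken as $r\to0$.

**Step 4: honesty is cheap.** Suppose that the producer plays $a^s$ and declares a point of $G$ nearest to $\bar X_{t_k}$. Then $F_k\subset Q_k^c$, so $\mathbb E^{a^s}[L_k\mid\mathcal F_{t_k}]\le1+2r/n$. His disutility is at most
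$$\mathbb E^{a^s}[e^{\eta_A(K^*_T-f(g))}]+e^{2\eta_Am}(e^{2r}-1).$$
By (5.11) and Pinsker's inequality, this tends to one. Thus every best response $(a,g)$ has $J\le1+o(1)\le2$. In particular $\mathbb E^a[e^{\eta_AK_T}]\le2e^{\eta_Am}$, so $H(\mathbb P^a|\mathbb P^0)$ is bounded.

**Step 5: best responses rarely lie.** Let $D_k=\{|X^D_{t_k}|\le R,\ |g_k-\bar X_{t_k}|>4h\}$. On $D_k\cap A_k\cap Q_k$, either the audit fails or $|\int_{t_k}^{t_k+s}a\,dt|\ge h$. In the second case $K_T\ge\kappa h^2/(2s)$. In both cases $e^{\eta_AK_T}L_k\ge n/(rq_k)$. Conditioning on $\mathcal F_{t_k}$ gives
$$2\ge J\ge e^{-\eta_Am}\,\frac n{2r}\,\mathbb P^a(D_k).$$
Hence $\sum_k\mathbb P^a(D_k)\le4re^{\eta_Am}$. With (5.11) and (F2), this shows that the event $E=\{|f(g)-\xi^*|\le2r\}$ satisfies $\mathbb P^a(E)\to1$.

**Step 6: best responses invest as intended.** Put $\Delta=\|a-a^*\|^2$ and $\mathcal M=\mathcal E(-\eta_A\int Z^*\cdot dW^a)_T$. By (5.1),
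$$\mathbb E^a\big[\mathcal M\,e^{\eta_A\kappa\Delta/2}\,\mathbf 1_E\big]=\mathbb E^a\big[e^{\eta_A(K_T-\xi^*)}\mathbf 1_E\big]\le e^{2\eta_Ar}J\le1+o(1).$$
Since $\|Z^*\|^2\le m$, the variable $\mathcal M$ has mean one, and $\mathcal M$ and $1/\mathcal M$ have bounded second moments. So $\mathbb E^a[\mathcal M\mathbf 1_E]\to1$, and therefore $\mathbb E^a[\mathcal M\Delta\mathbf 1_E]\to0$. It follows that $\Delta\to0$ in $\mathbb P^a$-probability.

The bound $\Delta\le4(K_T+m)/\kappa$ gives uniform integrability, so $\mathbb E^a[\Delta]\to0$. By (F2) and Pinsker's inequality, $\mathbb P^a\to\mathbb P^{a^*}$ in total variation.

Consequently $\mathbb P^a(S)<\varepsilon$ for small $r$. Since $\Xi(g)\le f(g)$, the consumer's cost is at most that of $(\xi^*,a^*)$ plus $o(1)$. Adding a constant $o(1)$ to $\Xi$ restores participation without changing best responses. Hence $\Pi_{\rm dec}(\varepsilon)\le\Pi_{\rm cap}(\varepsilon)$. ∎
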